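# Correlation Cannot Prevent Early False Discoveries on the Lasso Path

Claude

*Autonomous unpublished manuscript*

**Abstract.** With independent Gaussian predictors and linear sparsity, the Lasso cannot find a fixed fraction of the signals without also selecting null variables. This paper studies how much of that trade-off survives when the covariance of the predictors is arbitrary, subject only to subexponential bounds on its eigenvalues. With $n$ observations, $p$ variables and $k$ randomly placed signals, we prove that with high probability, all along the Lasso path, the true discoveries outnumber the false ones by at most $(\sqrt n+7\sqrt k)^2/(2\log(p/k))$. This bound is attained in the sparse limit, which gives the exact trade-off diagram over all covariances. Correlation can carry the Lasso past the Donoho–Tanner power limit, at the price of one false discovery for each additional true one. Under linear sparsity and symmetric priors with a Gaussian component, we also show that the false discovery proportion is bounded away from zero at every positive power $u$, and that its smallest value is $\exp\{-(1+o(1))\,n/(2ku)\}$ as $u\to0$. The proofs rest on a comparison between random and fixed designs that applies to exact supports.

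## 1. Introduction

The Lasso [15] is routinely used to select variables, and nearly always on data whose predictors are correlated. Given an $n\times p$ design $X$ and a response $y=X\beta+z$, it computes
$$
\hat\beta(\lambda)=\operatorname*{argmin}_{b\in\mathbb R^p}\ \tfrac12\|y-Xb\|^2+\lambda\|b\|_1 .
$$
Suppose $\beta$ has $k$ nonzero entries. Let $T(\lambda)$ and $V(\lambda)$ count the selected variables with $\beta_j\ne0$ and with $\beta_j=0$. The true positive proportion and the false discovery proportion are
$$
\mathrm{TPP}=\frac Tk,\qquad \mathrm{FDP}=\frac{V}{(T+V)\vee1}.
$$

Su, Bogdan and Candès [14] considered designs with i.i.d. Gaussian entries in the regime $n/p\to\delta$, $k/p\to\epsilon$. They found an explicit curve $q^\star$, positive at every positive power, such that asymptotically $\mathrm{FDP}\ge q^\star(\mathrm{TPP})$ along the whole path, even without noise. They traced the effect to *shrinkage noise*: the part of the signal that the Lasso fails to fit acts as noise on the other variables. They expected independence to be a favorable case, and left correlated designs as an open problem.

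That expectation needs proof, because correlation has two opposite effects. It lets a null variable imitate a signal. It also lets a few selected variables absorb noise that would otherwise bring many others into the model. The question is therefore this: what is the smallest FDP at a given power when the covariance may be chosen to favor the Lasso?

The main contribution of this paper is to show that this smallest FDP is always positive, and to compute it in two limits. At low power, no covariance improves on the exponential rate of $q^\star$. For sparse signals, the best diagram differs from the independent one, and its boundary is
$$
\#\{\text{true discoveries}\}-\#\{\text{false discoveries}\}\approx\frac{n}{2\log(p/k)} .
$$
Thus early false discoveries occur for every covariance, although independence is not always the best case.

## 2. The Lasso Trade-off Diagram over All Covariances

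### 2.1 Correlated designs and the working model

The design, the noise and the coefficients are mutually independent. We use three assumptions.

**(W1) Gaussian designs.** The rows of $X$ are i.i.d. $\mathcal N(0,\Sigma)$, and $z\sim\mathcal N(0,\sigma^2I)$. For some $\kappa\ge n+p$,
$$
\kappa^{-1}I\preceq\Sigma\preceq\kappa I,\qquad 0\le\sigma\le\kappa .
$$
The path is considered for $\lambda\ge1/\kappa$.

Only $\log\kappa$ will matter, so a condition number such as $e^{\sqrt p}$ is allowed. The variances need not be equal, so the Lasso with fixed penalty weights is included.

**(W2) Random support.** We have $\beta_j=\mu_j\mathbf 1\{j\in S\}$, where all $\mu_j\neq0$ and $S$ is a uniformly random $k$-subset of $\{1,\dots,p\}$, independent of $\mu$.

This prevents $\Sigma$ from being tailored to the support.

**(W3) Regression coefficients.** We have $\mu_j=\omega_jY_j$ with $Y_j=\zeta_j+W_j$. The scales $\omega_j\in(0,\kappa]$ are arbitrary deterministic numbers. The $\zeta_j$ are i.i.d. copies of a fixed symmetric variable $\zeta$ with $\mathbb E\zeta^2<\infty$, and the $W_j$ are i.i.d. $\mathcal N(0,1)$, independent of the $\zeta_j$.

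For example, $\zeta=\pm100$ gives effects of any prescribed sizes, with random signs and a one percent perturbation. Taking $\zeta=0$ and conditioning on random scales gives the Laplace and Student priors.

### 2.2 Main results

Fix the law of $\zeta$. An *instance* is a sequence of problems obeying (W1)–(W3) with
$$
n/p\to\delta\in(0,\infty),\qquad k/p\to\epsilon\in(0,1),\qquad\log\kappa=o(p).
$$
Let $q^\circ(u)=q^\circ(u;\delta,\epsilon)$ be the infimum of those $q\in[0,1]$ for which some instance obeys
$$
\limsup_{p\to\infty}\ \mathbb P\big(\mathrm{TPP}(\lambda)\ge u\text{ and }\mathrm{FDP}(\lambda)\le q\text{ for some }\lambda\ge1/\kappa\big)>0,
$$
with $\inf\emptyset=1$. This is the best FDP at power $u$ over all covariances, effect sizes, noise levels and choices of $\lambda$, including choices made with knowledge of $\beta$.

**Theorem 2.1.** *The boundary $q^\circ$ has the following properties.*

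*(a) **False discoveries occur early for every covariance:** $q^\circ(u)>0$ for all $\delta>0$, $\epsilon\in(0,1)$ and $u\in(0,1]$.*

*(b) **At low power,** with $\delta$ and $\epsilon$ fixed and $u\to0$,*
$$
q^\circ(u)=\exp\Big\{-(1+o(1))\frac{\delta}{2\epsilon u}\Big\}.
$$

*(c) **In the sparse limit,** where $\epsilon\to0$ and $\delta/(2\epsilon\log(1/\epsilon))\to u_0\in(0,\infty)$, for every $u\in(0,1)$,*
$$
q^\circ(u)\ \longrightarrow\ \frac{(u-u_0)_+}{u+(u-u_0)_+}. \tag{2.1}
$$

An explicit lower bound for (a) appears in (A.2). The lower bound in (c) comes from a finite-sample inequality, which needs neither (W3) nor linear sparsity.

**Theorem 2.2.** *Assume (W1) and (W2), with $1\le k<p$ and arbitrary fixed values $0<|\mu_j|\le\kappa$. There is an absolute constant $C$ such that, with probability at least $1-\kappa^Ce^{-k}$,*
$$
T(\lambda)-V(\lambda)\le\frac{(\sqrt n+7\sqrt k)^2}{2\log(p/k)}\qquad\text{for all }\lambda\ge1/\kappa .
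$$

In particular, suppose $k=o(p)$ and $\log\kappa=o(k)$. Then $\mathrm{TPP}\to1$ and $\mathrm{FDP}\to0$ together require $n\ge(2-o(1))k\log(p/k)$, whatever the covariance and the coefficient values.

### 2.3 The boundary curves $q^\circ$ and $q^\star$

The threshold $t^\star(u)$ that defines $q^\star$ in [14] obeys $t^\star(u)^2\sim\delta/(\epsilon u)$ as $u\to0$. Hence $q^\star$ has the exponent in (b). In this sense independence is indeed the best case early on the path.

At high power the two curves separate. Under independence, the TPP cannot exceed a limit set by the Donoho–Tanner phase transition [14, Lemma C.2]. By the asymptotics of that transition [6], the limit tends to $u_0\wedge1$ in the regime of (c). A correlated design can reach any power $u<1$, but it must then make about $(u-u_0)_+k$ false discoveries. For example, if $u_0=1/2$, independent designs stop at power $1/2$. The best correlated designs reach power $3/4$ with FDP $1/4$, and nearly full power with FDP near $1/3$.

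### 2.4 Sharpness

The bounds in (b) and (c) are attained by noiseless instances with three independent groups of predictors.

1. The first group consists of independent standard predictors.
2. The second consists of independent blocks. Up to a tiny perturbation, the $P$ predictors in a block are proportional to $\cos(\pi j/P)\,Z_1+\sin(\pi j/P)\,Z_2$, with $Z_1,Z_2$ independent standard normals.
3. The third group has negligible variance and is never selected.

We choose $P$ so that most signals in the second group are alone in their block. The Lasso selects such a signal together with at most one other variable, and leaves very little shrinkage noise in doing so. Appendix E gives the details.

### 2.5 Technical novelties and comparisons with other works

The diagram of [14] was completed by Wang, Yang, Bu and Su [18] and extended to SLOPE by Bu, Klusowski, Rush and Su [4]. These theorems concern i.i.d. designs. For correlated Gaussian designs, Wainwright [17] gave conditions for exact support recovery that depend on eigenvalue and incoherence parameters. Liu and Rigollet [10] studied the power of the thresholded Lasso and of knockoffs.

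The closest technical work is that of Celentano, Montanari and Wei [5], which confirms a prediction of Javanmard and Montanari [9]. It approximates the Lasso under a correlated Gaussian design by a Lasso with the fixed design $\Sigma^{1/2}$, for eigenvalues and noise level bounded away from zero and infinity. Two obstacles remain for our purpose. The constants depend on those bounds, and the fixed-design problem must still be analyzed for every $\Sigma$. Theorem 3.1 removes the first obstacle. Lemmas A.1 and A.2 remove the second, by bounding the prediction error from below in terms of $T$ and $V$. Earlier lower bounds on that error, such as Bellec's [3], are expressed through the tuning parameter and constants of the design.

Several ingredients have precedents.

- The joint density of the fixed-design Lasso and its subgradient is due to Zhou [19]. Kac–Rice formulas were applied to empirical risks with Gaussian data in [11, 1].
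- Our counting argument resembles Seidel's proof of the asymptotic upper bound theorem for polytopes [12].
- Lemma D.1 is a variant of the Barthe–Forster rescaling [2, 8].
- The blocks of Section 2.4 use the tendency of the Lasso on a fine grid to select a spike together with a neighbor, analyzed by Duval and Peyré [7].

## 3. Why Can't Correlation Remove Shrinkage Noise?

### 3.1 Comparison with a fixed design

Let $H$ be a $(p+1)\times p$ matrix with $H^\top H=\Sigma$ and columns $h_1,\dots,h_p$. Let $h_0$ be a unit vector orthogonal to them, and put
$$
\xi(b)=\sigma h_0+H(\beta-b).
$$
Then $\|\xi(b)\|^2$ is the mean squared error of $b$ on a new observation. For $\tau,\theta>0$ and $g\sim\mathcal N(0,I_{p+1})$, define the *reference Lasso*
$$
\tilde\beta=\operatorname*{argmin}_b\ \tfrac12\|H(\beta-b)+\tau g\|^2+\tau\theta\|b\|_1 .
$$
It has noise level $\tau$, and its threshold is $\theta$ in units of the noise.

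**Theorem 3.1.** *Assume (W1) and fix $\beta$ with $\|\beta\|_\infty\le\kappa$. There is an absolute constant $C$ such that, for every set $\mathcal E$ of nonzero vectors in $\{0,\pm1\}^p$,*
$$
\begin{aligned}
&\mathbb P\big(\operatorname{sgn}\hat\beta(\lambda)\in\mathcal E\text{ for some }\lambda\ge1/\kappa\big)\\
&\quad\le e^{-\kappa}+\kappa^C\iint_{[\kappa^{-C},\kappa^C]^2}
\mathbb P\Big(\operatorname{sgn}\tilde\beta\in\mathcal E,\ \Big|\frac{\|\xi(\tilde\beta)\|}{\tau}-\sqrt n\Big|\le1\Big)\,d\tau\,d\theta .
\end{aligned}
$$
*Suppose the left side is restricted to those $\lambda$ for which both $\|\xi(\hat\beta)\|/\sqrt n$ and $\lambda/\|y-X\hat\beta\|$ lie in $[1/L,L]$. Then the integral may be further restricted to $[1/(4L),4L]^2$.*

The theorem makes shrinkage noise precise: an error of size $\|\xi\|$ acts on the Lasso as Gaussian noise of level $\|\xi\|/\sqrt n$. The set $\mathcal E$ is arbitrary, so no stability of the support is required.

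### 3.2 Some heuristic explanation

This subsection is only a guide to the proofs. By Theorem 3.1, the squared error of the Lasso is about $n$ in units of the noise. With orthonormal columns, each selected strong signal contributes about $\theta^2$ to this error, so $\theta^2\lesssim n/T$. Each null variable is then selected with probability at least about $e^{-n/(2T)}$. This is the rate in (b).

Keeping the false discoveries well below $k$ requires $\theta^2\gtrsim2\log(p/k)$. The available error therefore pays for $n/(2\log(p/k))$ signals. Correlation offers a second way to locate a signal, namely to select a null variable next to it. But naming a null variable carries about $\log(p/k)$ nats of information, which locates only one signal. This is the exchange rate in (c).

## 4. Discussion

Early false discoveries are a property of the Lasso under all Gaussian designs in our working model. The curve $q^\star$ and its power limit are specific to independence, and in the sparse limit their universal replacement is (2.1).

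Three questions remain open. First, we have not found the exact value of $q^\circ$ at fixed $(\delta,\epsilon,u)$. Second, the lower bounds in (a) and (b) use both the symmetry and the Gaussian component in (W3), whereas Theorem 2.2 also covers discrete and one-signed priors. Third, the extremal designs have unequal variances and polynomially large condition numbers. Our lower bounds apply to every smaller class of covariances, but the exact boundary for such a class may be higher.

## Appendix A. Road Map to the Proofs

**Step 1.** Appendix B proves Theorem 3.1. After that, it suffices to show that unwanted events have exponentially small probability for the reference Lasso.

**Step 2.** Appendices C and D prove two such bounds. There we rescale $\beta$ so that $\tau=1$, and write
$$
\xi=H(\beta-\tilde\beta),\qquad\rho=g+\xi .
$$
Dropping $\sigma h_0$ only decreases $\|\xi\|$. Since $H$ has full column rank, $\tilde\beta$ is the unique solution of the KKT conditions
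$$
H^\top\rho\in\theta\,\partial\|\tilde\beta\|_1. \tag{A.1}
$$
In both lemmas, $T$ and $V$ refer to $\tilde\beta$, and no bounds on $\Sigma,\mu,\omega$ or $\theta$ are needed.

**Lemma A.1.** *Under (W2), with $\mu$ fixed and $1\le k<p$, for every $D>0$,*
$$
\mathbb P\Big(\|\xi\|\le D,\ \ 2(T-V)\log(p/k)>(D+6\sqrt k)^2\Big)\le2(k+1)^3e^{-k}.
$$

For the second bound, fix $u\in(0,1]$ and $\eta\in(0,\eta_0]$, where $\eta_0\le1/100$ is a small absolute constant. Define
$$
\psi=\sqrt u+\mathbb E(Y_1^2-u^{-1/2})_+,\qquad
\alpha=(1+10\eta)\sqrt{\frac{\delta+9\epsilon\psi}{\epsilon u}},\qquad
\gamma=(\eta\epsilon u)^6,
$$
$$
q=\min\bigg\{\gamma^4,\ \frac{1-\epsilon}{3}\exp\Big(-\frac{[(1+3\eta)\alpha+\sqrt{2\log(12/\gamma)}\,]^2}{2-4\eta}\Big)\bigg\}. \tag{A.2}
$$
Let $\mathcal T$ be the event $\sum_{j\in S}(Y_j^2-u^{-1/2})_+\le k\psi$. By the law of large numbers, $\mathbb P(\mathcal T)\to1$.

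**Lemma A.2.** *Assume (W2), (W3), $n/p\to\delta$ and $k/p\to\epsilon$. There are $c>0$ and $p_0$, not depending on $\Sigma,\omega$ or $\theta$, such that for $p\ge p_0$,*
$$
\mathbb P\big(\mathcal T,\ \|\xi\|\le\sqrt n+1,\ T\ge uk,\ V\le qp\big)\le e^{-cp}.
$$

**Step 3.** Appendix E analyzes the designs of Section 2.4, and Appendix F assembles the main theorems. Auxiliary symbols are local to each appendix.

## Appendix B. For All Covariances and All Values of $\lambda$ Simultaneously

We prove Theorem 3.1. Write $X=ZH$ and $z=\sigma Zh_0$, where $Z$ is an $n\times(p+1)$ standard Gaussian matrix, and let $G=Z^\top Z$. Then $y-Xb=Z\xi(b)$. The symbol $\mathrm{poly}$ denotes a factor bounded by an absolute power of $\kappa$.

The event $\Omega=\{\|Z\|\le4\sqrt\kappa\}$ fails with probability at most $e^{-\kappa}$. Since $X$ has a density, almost surely the Lasso solution is unique and has at most $n$ nonzero entries for all $\lambda>0$ [16]. Fix a sign vector $s$ with support $A$ of size $1\le a\le n$, and put
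$$
\pi_s=\mathbb P\big(\Omega,\ \operatorname{sgn}\hat\beta(\lambda)=s\text{ for some }\lambda\ge1/\kappa\big).
$$
We bound $\pi_s$ by the integral term of the theorem with $\mathcal E=\{s\}$. Summing over $s$ then gives the result.

**Step 1: from one value of $\lambda$ to an interval.** Let $\mathcal A=\{w\in\mathbb R^{p+1}:H_A^\top w=s_A\}$ and $G_A=X_A^\top X_A$. For each $\lambda>0$, the equation
$$
G\xi(b)=\lambda w,\qquad(b,w)\in\mathbb R^A\times\mathcal A,
$$
has the unique solution $b_\lambda=G_A^{-1}(X_A^\top y-\lambda s_A)$, $w_\lambda=G\xi(b_\lambda)/\lambda$.

Suppose that $\Omega$ holds and $\operatorname{sgn}\hat\beta(\lambda_0)=s$ with $\lambda_0\ge1/\kappa$. The KKT conditions give $b_{\lambda_0}=\hat\beta(\lambda_0)$ and $\|H^\top w_{\lambda_0}\|_\infty\le1$. Moreover, at $\lambda_0$,
$$
\lambda_0\le\|X^\top y\|_\infty,\qquad\|b\|_1\le\frac{\|y\|^2}{2\lambda_0},\qquad
\langle w,\xi(b)\rangle=\frac{\|y-Xb\|^2}{\lambda_0}\ge\frac{\lambda_0}{\|X\|^2}.
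$$
Hence, for a deterministic $K=\mathrm{poly}$, the inequalities
$$
K^{-1}<\lambda<K,\qquad\|b\|,\ \|w\|,\ \|\xi(b)\|<K,\qquad\langle w,\xi(b)\rangle>K^{-1} \tag{B.1}
$$
hold at $\lambda_0$, even with $K/2$ in place of $K$.

Let $\eta=\kappa^{-C'}$, where the absolute constant $C'$ is chosen in Step 4. Let $U$ be the open set of triples $(\lambda,b,w)$ obeying (B.1) and
$$
s_jb_j>-\eta\quad(j\in A),\qquad|\langle h_j,w\rangle|<1+\eta\quad(j\notin A).
$$
Both $b_\lambda$ and $\lambda w_\lambda$ are affine in $\lambda$, with slopes of norm at most $\mathrm{poly}\cdot\operatorname{tr}G_A^{-1}$. So $(\lambda,b_\lambda,w_\lambda)$ stays in $U$ on an interval of length at least $1/(\mathrm{poly}\,(1+\operatorname{tr}G_A^{-1}))$. Therefore
$$
\pi_s\le\mathrm{poly}\int\mathbb E\big[(1+\operatorname{tr}G_A^{-1})\,\mathbf 1\{(\lambda,b_\lambda,w_\lambda)\in U\}\big]\,d\lambda. \tag{B.2}
$$

**Step 2: a Kac–Rice bound.** Fix $\xi\ne0$. Put $\nu=\|\xi\|$, $r=Z\xi$, $t=\|r\|^2$ and $v=G\xi$. The matrix $Z_\perp=Z(I-\xi\xi^\top/\nu^2)$ is independent of $r$, and
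$$
v=\frac{t}{\nu^2}\xi+Z_\perp^\top r,\qquad
G=\frac{vv^\top}{t}+Z_\perp^\top\Big(I-\frac{rr^\top}{t}\Big)Z_\perp .
$$
Here $t/\nu^2\sim\chi_n^2$. Given $r$, the vector $Z_\perp^\top r$ is Gaussian on $\xi^\perp$ with covariance $tI$. Thus $v$ has density
$$
f_\xi(v)=c_n(2\pi)^{-p/2}\nu^{1-n}t^{(n-p)/2-1}e^{-\|v\|^2/(2t)},\qquad t=\langle v,\xi\rangle>0,
$$
where $c_n=2^{-n/2}/\Gamma(n/2)$.

Given $v$, the second term of $G$ is distributed as a sum of $n-1$ outer products of i.i.d. centered Gaussian vectors with covariance at most $I$. Apply the Cauchy–Binet formula in an orthonormal basis of the span of $H_B$. For $|B|=j\le n$, it gives
$$
\mathbb E[\det G_B\mid v]\le\Big(1+\frac{\|v\|^2}{t}\Big)\frac{n!}{(n-j)!}\det\Sigma_B .
$$
We also have $\det G_A\cdot\operatorname{tr}G_A^{-1}=\sum_{j\in A}\det G_{A\setminus j}$ and $\det\Sigma_{A\setminus j}\le\kappa\det\Sigma_A$. Hence
$$
\mathbb E[(1+\operatorname{tr}G_A^{-1})\det G_A\mid v]\le\mathrm{poly}\,\Big(1+\frac{\|v\|^2}{t}\Big)\frac{n!}{(n-a)!}\det\Sigma_A. \tag{B.3}
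$$

For fixed $\lambda$, the affine bijection $\Psi(b,w)=G\xi(b)-\lambda w$ has Jacobian
$$
J=\lambda^{p+1-a}\det G_A/\sqrt{\det\Sigma_A}.
$$
Let $U_\lambda$ be the section of $U$ at $\lambda$, and let $B_x$ be the ball of radius $x$ in $\mathbb R^{p+1}$. The indicator in (B.2) is at most
$$
\liminf_{x\to0}\ \frac{J}{\operatorname{vol}(B_x)}\int_{U_\lambda}\mathbf 1\{\Psi(b,w)\in B_x\}\,db\,dw .
$$
Apply Fatou's lemma and (B.3). The product of $f_{\xi(b)}(v)$ and the right side of (B.3) is continuous near the relevant compact set, because $t$ is bounded away from zero there. We obtain
$$
\pi_s\le\mathrm{poly}\,\frac{n!\sqrt{\det\Sigma_A}}{(n-a)!}\int_U\lambda^{p+1-a}f_{\xi(b)}(\lambda w)\,d\lambda\,db\,dw .
$$

Now substitute
$$
\theta=\sqrt{\lambda/\langle w,\xi(b)\rangle},\qquad\rho=\theta w,\qquad m=\langle\rho,\xi(b)\rangle .
$$
Then $t=m^2$, $\lambda=\theta m$, $d\lambda=2m\,d\theta$ and $d\rho=\theta^{p+1-a}dw$. With $\nu=\|\xi(b)\|$,
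$$
\pi_s\le\mathrm{poly}\cdot c_nn!\,(2\pi)^{-p/2}\sqrt{\det\Sigma_A}\int\nu^{1-n}\frac{m^{n-a}}{(n-a)!}e^{-\|\rho\|^2/2}\,d\theta\,db\,d\rho. \tag{B.4}
$$

**Step 3: recognizing the reference Lasso.** The map $(b,\rho)\mapsto g=\rho-\xi(b)/\tau$ is an affine bijection from $\mathbb R^A\times\theta\mathcal A$ to $\mathbb R^{p+1}$. It pulls the law of $g$ back to the density
$$
\varphi_\tau(b,\rho)=(2\pi)^{-(p+1)/2}\tau^{-a}\sqrt{\det\Sigma_A}\,
\exp\Big(-\frac{\|\rho\|^2}{2}+\frac m\tau-\frac{\nu^2}{2\tau^2}\Big).
$$
By the KKT conditions, $\tilde\beta=b$ and $\operatorname{sgn}\tilde\beta=s$ on the region
$$
s_jb_j>0\quad(j\in A),\qquad|\langle h_j,\rho\rangle|\le\theta\quad(j\notin A). \tag{B.5}
$$

For any $\tau>0$ we have $m^{n-a}/(n-a)!\le\tau^{n-a}e^{m/\tau}$. So the integrand of (B.4), including its prefactor, is at most
$$
\mathrm{poly}\cdot c_nn!\;x^{-n}e^{x^2/2}\,\varphi_\tau(b,\rho),\qquad x=\nu/\tau .
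$$
If $|x-\sqrt n|\le1/2$, then $x^{-n}e^{x^2/2}\le2(e/n)^{n/2}$. Stirling's formula gives $c_nn!\,(e/n)^{n/2}=O(n)$. The corresponding values of $\tau$ form an interval of length at least $1/\mathrm{poly}$. Averaging over it yields
$$
\pi_s\le\mathrm{poly}\int\varphi_\tau(b,\rho)\,\mathbf 1\{|\nu/\tau-\sqrt n|\le\tfrac12\}\,d\tau\,d\theta\,db\,d\rho, \tag{B.6}
$$
where $(\theta,b,\rho)$ still ranges over the image of $U$.

**Step 4: removing the slack.** On the domain of (B.6), the quantities $\tau^{\pm1},\theta^{\pm1},\|\rho\|$ and $\nu$ are bounded by a power of $\kappa$ that does not depend on $C'$. Let $h_j^*$ be the columns of $H\Sigma^{-1}$, and set
$$
b'=b+\eta s,\qquad\rho'=\rho-\frac{\eta}{1+\eta}\sum_{j\notin A}\langle h_j,\rho\rangle h_j^* .
$$
This injective map sends the domain into (B.5) and has Jacobian $(1+\eta)^{-(p-a)}$. For $C'$ large enough, the Jacobian is at least $1/2$, the density $\varphi_\tau$ changes by a factor of at most $2$, and $\nu/\tau$ changes by at most $1/2$. The required bound on $\pi_s$ follows.

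For the last assertion of the theorem, add to the definition of $U$ that $\nu/\sqrt n$ and $\theta$ lie in $(1/(2L),2L)$. At $\lambda_0$ these equal $\|\xi(\hat\beta)\|/\sqrt n$ and $\lambda_0/\|y-X\hat\beta\|$, so Step 1 still applies. In Step 3, $\tau$ is within a factor $2$ of $\nu/\sqrt n$. ∎

## Appendix C. Counting True against False Discoveries

We prove Lemma A.1. Let $s=\operatorname{sgn}\tilde\beta$, with support $A$. On the event in question $T>V$, so $|A|\le2k$. We use
$$
\binom pj\le e^k(p/k)^j\quad(j\ge0),\qquad\binom pk\ge(p/k)^k. \tag{C.1}
$$

**Step 1: few signals are overshot.** Let $O=\{j\in S\cap A:s_j(\tilde\beta_j-\beta_j)>0\}$. Fix $g$ and replace $S$ by $S\setminus O$. By (A.1), the new solution is $\tilde\beta-\beta_O$, since this vector has the same residual and the same signs.

Thus $O$ is contained in an active set determined by $S\setminus O$. At most $4^k\binom p{k-m}$ supports $S$ therefore have $|O|=m$ and $|A|\le2k$. By (C.1),
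$$
\mathbb P\big(|A|\le2k,\ |O|\log(p/k)>4k\big)\le k(4e)^ke^{-4k}\le ke^{-k}. \tag{C.2}
$$

**Step 2: the error is not aligned with the noise.** Let $\xi_0$ be the value of $\xi$ when $g=0$. Monotonicity of the subdifferential in (A.1) gives $\langle g+\xi-\xi_0,\xi_0-\xi\rangle\ge0$, that is,
$$
\langle g,\xi\rangle\le\langle g,\xi_0\rangle-\|\xi-\xi_0\|^2 .
$$
Except with probability $e^{-k}$, we have $\langle g,\xi_0\rangle\le\sqrt{2k}\,\|\xi_0\|$. If also $\|\xi\|\le D$, then $\|\xi_0\|\le D+\|\xi-\xi_0\|$, and so
$$
\langle g,\xi\rangle\le D':=\sqrt{2k}\,D+k/2. \tag{C.3}
$$

**Step 3: a packing bound.** Put $N=S\setminus A$, $B=(S\cap A)\setminus O$, $F=A\setminus B$ and $c=\tilde\beta_A-\beta_A$. Then
$$
c=\Sigma_A^{-1}\big(H_A^\top(g+H_N\mu_N)-\theta s_A\big),\qquad\xi=H_N\mu_N-H_Ac. \tag{C.4}
$$
Now regard $(N,F,s_F,B,s_B)$ as fixed, and let (C.4) define $c$, $\xi$ and $\rho=g+\xi$ as affine functions of $g$. Let $\mathcal G$ be the set of $g$ for which
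$$
\|H^\top\rho\|_\infty\le\theta,\qquad s_jc_j<0\ \ (j\in B),\qquad\|\xi\|\le D,\qquad\langle g,\xi\rangle\le D' .
$$
The strict inequalities lose nothing, since $c_j=0$ has probability zero.

Let $\eta=\sqrt k/(D+\sqrt k)$, and consider the affine map $g\mapsto g'=g+(1+\eta)\xi$. Its linear part is $-\eta I$ on the span of $H_A$ and the identity on the orthogonal complement. Its Jacobian is thus $\eta^{|A|}\ge\eta^{2k}$. On $\mathcal G$,
$$
\tfrac12\big(\|g'\|^2-\|g\|^2\big)\le2D'+\tfrac12(D+\sqrt k)^2 .
$$

For fixed $(N,F,s_F)$, we claim that the images of the sets $\mathcal G$ for different $(B,s_B)$ are disjoint. Indeed,
$$
g'-\eta H_N\mu_N=\rho-\eta H_Fc_F+\eta\sum_{j\in B}|c_j|s_jh_j .
$$
The last two terms lie in the normal cone at $\rho$ of the polyhedron
$$
\{x:\ H_F^\top x=\theta s_F,\ \|H^\top x\|_\infty\le\theta\}.
$$
Hence $\rho$ is the projection of $g'-\eta H_N\mu_N$ onto this polyhedron, and is determined by $g'$. Linear independence of the $h_j$ then determines $c$, and with it $B$ and $s_B$.

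The Gaussian measures of the images therefore sum to at most one. Since $\eta^{-2k}\le e^{2D\sqrt k}$,
$$
\sum_{B,s_B}\mathbb P(g\in\mathcal G)\le\exp\Big(2D\sqrt k+2D'+\tfrac12(D+\sqrt k)^2\Big). \tag{C.5}
$$

**Step 4: summation.** Fix $T$, $V$ and $m=|O|$ with $m\log(p/k)\le4k$. There are at most $\binom p{k-T}\binom p{V+m}16^k$ choices of $(N,F,s_F,O)$, because $O\subset F$ and $|F|\le2k$. Each support $S=N\cup B\cup O$ has probability $1/\binom pk$. By (C.1) and (C.5), the total contribution is at most
$$
\begin{aligned}
&(p/k)^{V-T}\,16^ke^{6k}\exp\Big(2D\sqrt k+2D'+\tfrac12(D+\sqrt k)^2\Big)\\
&\qquad\le(p/k)^{V-T}\exp\Big(\tfrac12(D+6\sqrt k)^2-k\Big).
\end{aligned}
$$
For the values of $T-V$ in the lemma, this is at most $e^{-k}$. Sum over $(T,V,m)$ and add the exceptional probabilities of (C.2) and (C.3). ∎

## Appendix D. Early False Discoveries for Every Covariance

We prove Lemma A.2. The idea is to attach a standard error $v_j$ to each signal. If many selected signals are shrunk by at most $\alpha v_j$, then many null variables must be selected too. If almost all are shrunk by more, the random signs force a large error.

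### D.1 Standard errors

**Lemma D.1.** *Let $\Lambda\succ0$ be a $k\times k$ matrix and let $\gamma,\eta\in(0,1)$. There is a matrix $K\succ0$ with $\Lambda\preceq K^{-1}$ and the following properties.*

*(i) With $v_j=\sqrt{K_{jj}}$, the correlation matrix $C=(K_{jl}/(v_jv_l))$ obeys $\|C\|\le1/\gamma$.*

*(ii) $\Lambda^{-1}=K_1+K_2$, where $K_1\Lambda K_1=K_1\preceq(1+\eta)K$ and $\operatorname{rank}K_2\le2\gamma k/\eta$.*

*Proof.* The function $\log\det(\Lambda+\operatorname{diag}(e^{x_j}))-\gamma\sum_jx_j$ is at least $\sum_j[\log(\lambda_{\min}(\Lambda)+e^{x_j})-\gamma x_j]$. It is therefore coercive and has a minimizer. At that point put $\Delta=\operatorname{diag}(e^{x_j})$ and $K=(\Lambda+\Delta)^{-1}$. Stationarity gives $\Delta_{jj}K_{jj}=\gamma$. Then $K\preceq\Delta^{-1}=\operatorname{diag}(v_j^2)/\gamma$, which is (i).

For (ii), let $M=\Lambda^{-1/2}\Delta\Lambda^{-1/2}$. Since $\operatorname{tr}M(I+M)^{-1}=\operatorname{tr}\Delta K=\gamma k$, at most $2\gamma k/\eta$ eigenvalues of $M$ exceed $\eta$. Let $\Pi$ project onto the remaining eigenspaces, and take $K_1=\Lambda^{-1/2}\Pi\Lambda^{-1/2}$. ∎

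Apply the lemma to $\Lambda=\Sigma_S+\operatorname{diag}(\omega_j^{-2})_{j\in S}$. The resulting objects depend on $S$, but not on $Y$ or $g$. With coordinatewise division, define
$$
Ec=(H_Sc,\ c/\omega),\qquad c\in\mathbb R^S,
$$
so that $E^\top E=\Lambda$. The set of lightly shrunk signals is
$$
Q=\big\{j\in S:\ \tilde\beta_j\ne0,\ \operatorname{sgn}(\tilde\beta_j)(\beta_j-\tilde\beta_j)\le\alpha v_j\big\}.
$$

### D.2 Turning true discoveries into false ones

**Lemma D.2.** *Let $r=\lfloor qp\rfloor$. For all large $p$,*
$$
\mathbb P(|Q|\ge\gamma p,\ V\le r)\le4(2/3)^r .
$$

*Proof.* For an $r$-subset $R\subset S$ and signs $s\in\{\pm1\}^R$, put $\chi_j=\sum_{l\in R\setminus j}s_js_lC_{jl}$. Call $(R,s)$ *balanced* if $\sum_{j\in R}\chi_j^2\le\eta^3r$. Draw $R$ uniformly from the $r$-subsets of $S$, and let
$$
\pi=\mathbb P\big(R\subset Q,\ (R,\operatorname{sgn}\tilde\beta_R)\text{ is balanced},\ V\le r\big).
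$$

*Lower bound on $\pi$.* Condition on everything except $R$, and suppose $|Q|\ge\gamma p$. Then $R\subset Q$ with probability at least $(\gamma/2)^r$. Let $B$ be the off-diagonal part of $(s_js_lC_{jl})_{j,l\in Q}$ with $s=\operatorname{sgn}\tilde\beta$, so that $\|B\|\le1/\gamma$. Given $R\subset Q$, and since $r/|Q|\le\gamma^3$,
$$
\mathbb E\sum_{j\in R}\chi_j^2\le\Big(\frac r{|Q|}\Big)^2\big(\|B\|_F^2+\|B\mathbf 1\|^2\big)\le2\gamma r\le\frac{\eta^3r}{2}.
$$
Markov's inequality gives
$$
\pi\ge\tfrac12(\gamma/2)^r\,\mathbb P(|Q|\ge\gamma p,\ V\le r). \tag{D.1}
$$

*Upper bound on $\pi$.* Fix $S$, the $\zeta_j$ and a balanced pair $(R,s)$. Choose $R_0\subset R$ of size $r_0=\lfloor(1-\eta)r\rfloor$ on which $|\chi_j|\le\eta$. Define $c\in\mathbb R^S$ by
$$
c_j=(1+2\eta)\alpha\sum_{l\in R}K_{jl}s_l/v_l .
$$
For $j\in R_0$ we have $s_jc_j=(1+2\eta)(1+\chi_j)\alpha v_j>\alpha v_j$. Also,
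$$
\|Ec\|^2\le c^\top K^{-1}c=(1+2\eta)^2\alpha^2\sum_{j\in R}(1+\chi_j)\le D^2,\qquad D:=(1+3\eta)\alpha\sqrt r .
$$

Consider two events for the standard Gaussian vector $(g,W)$.

- $\mathcal G$: we have $R\subset Q$, $\operatorname{sgn}\tilde\beta_R=s$ and $V\le r$.
- $\mathcal F(R_0)$: in the problem with support $S\setminus R_0$, all of $R_0$ is selected and there are at most $2r$ false discoveries.

The deterministic shift $(g,W)\mapsto(g+H_Sc,\ W-c/\omega)$ maps $\mathcal G$ into $\mathcal F(R_0)$. To see this, note that the new signal is $\beta'=(\beta-c)_{S\setminus R_0}$, and put $\tilde\beta'=\tilde\beta-(\beta-c)_{R_0}$. Then $\beta'-\tilde\beta'=\beta-\tilde\beta-c$, so the residual $\rho$ is unchanged. For $j\in R_0$,
$$
s_j\tilde\beta_j'=s_jc_j-s_j(\beta_j-\tilde\beta_j)>0,
$$
so the signs are unchanged too. By (A.1), $\tilde\beta'$ is the new solution, and it has $V+r_0\le2r$ false discoveries.

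The shift has norm at most $D$. Discard the part of $\mathcal G$ on which the Gaussian component along the shift exceeds $x>0$. The density ratio on the remaining part gives
$$
\mathbb P(\mathcal G)\le e^{-x^2/2}+e^{Dx+D^2/2}\,\mathbb P(\mathcal F(R_0)).
$$
Sum over the at most $2^r$ balanced sign vectors. Bound the last probability by its sum over all $r_0$-subsets of $R$, and average over $S$, $R$ and the $\zeta_j$.

If $R_0$ is a uniform $r_0$-subset of $S$, then given $S\setminus R_0$ it is uniform in the complement of that set. It lies in a given set of at most $2r$ false discoveries with probability at most $(2r/(p-k))^{r_0}$. Hence
$$
\pi\le2^re^{-x^2/2}+4^re^{Dx+D^2/2}\Big(\frac{2r}{p-k}\Big)^{r_0}.
$$
Take $x^2=2r\log(12/\gamma)$. For large $p$, (A.2) gives
$$
\Big(\frac{2r}{p-k}\Big)^{r_0}\le\Big(\frac{3q}{1-\epsilon}\Big)^{(1-2\eta)r}\le e^{-(D+x)^2/2}.
$$
Therefore $\pi\le2\cdot4^re^{-x^2/2}=2(\gamma/3)^r$. Comparing with (D.1) finishes the proof. ∎

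### D.3 Random signs cannot be fitted cheaply

**Lemma D.3.** *Let $\eta\le1/100$ and $\Gamma\ge1$. Let $A$ be a matrix with $t$ rows, each of norm at most one, and with $\|A\|^2\le\Gamma$. Let $\mathcal L\subset\mathbb R^t$ be an affine subspace of dimension less than $m\le t$. Let $s$ be uniform on $\{\pm1\}^t$. The probability that some $x$ with $\|x\|\le(1-6\eta)\sqrt t$ and some $\ell\in\mathcal L$ obey*
$$
s_j(Ax+\ell)_j\ge1\quad\text{for all but at most }\eta t\text{ indices }j
$$
*is at most $\big(2t\sqrt\Gamma/(\eta^2m)\big)^m e^{-\eta^2t/2}$.*

*Proof.* Let $b=1+\sqrt{\Gamma/\eta}$. Obtain $\ell'$ from $\ell$ by truncating each entry to $[-b,b]$ and rounding down to the grid $-b+\eta\mathbb Z$. The vector $\ell'$ is determined by which of at most $t(2b/\eta+1)$ affine inequalities $\ell$ satisfies. The corresponding set system has VC dimension at most $\dim\mathcal L+1\le m$. By Sauer's lemma, $\ell'$ takes at most $(2t\sqrt\Gamma/(\eta^2m))^m$ values.

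Let $\phi$ denote truncation to $[-1,1]$. At most $\eta t$ indices have $|(Ax)_j|>b-1$. For every other index, replacing $\ell$ by $\ell'$ changes $\phi((Ax+\ell)_j)$ by at most $\eta$. The event therefore implies that, for one of the vectors $\ell'$,
$$
f(s):=\sup_{\|x\|\le(1-6\eta)\sqrt t}\ \sum_js_j\,\phi\big((Ax+\ell')_j\big)\ \ge\ (1-5\eta)t .
$$
Applying 1-Lipschitz maps coordinatewise does not increase the expected supremum of a Rademacher sum [13, Lemma 26.9]. Thus
$$
\mathbb Ef\le(1-6\eta)\sqrt t\ \mathbb E\|A^\top s\|\le(1-6\eta)t .
$$
Flipping one sign changes $f$ by at most $2$. McDiarmid's inequality then bounds the probability for each $\ell'$ by $e^{-\eta^2t/2}$. ∎

### D.4 Proof of Lemma A.2

By Lemma D.2 and a union bound over $t\ge uk$, it suffices to bound the probability of
$$
\mathcal T\cap\{\|\xi\|\le\sqrt n+1,\ T=t,\ V\le qp,\ |Q|<\gamma p\}. \tag{D.2}
$$
Put $d=\beta-\tilde\beta$. A selected signal $j\notin Q$ has $\operatorname{sgn}(\tilde\beta_j)\beta_j>|\tilde\beta_j|+\alpha v_j$. Consequently,
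$$
|\beta_j|>\alpha v_j,\qquad|\tilde\beta_j|\le|\beta_j|,\qquad\operatorname{sgn}(Y_j)\,d_j>\alpha v_j .
$$
On (D.2), at least $t'=\lceil(1-\eta)t\rceil$ signals therefore obey $|\beta_j|>\alpha v_j$. Let $J$ consist of the first $t'$ of them. Unselected signals have $d_j=\beta_j$, so
$$
\operatorname{sgn}(Y_j)\,d_j>\alpha v_j\qquad(j\in J\setminus Q). \tag{D.3}
$$

Condition on $S$ and on all $|Y_j|$, which determine $J$, and on the signs outside $J$. The signs on $J$ remain independent and uniform.

Let $F$ be the set of false discoveries. Then
$$
Ed_S=x+(0,\ Y_{S\setminus J})+(H_F\tilde\beta_F,\ -\tilde\beta_Q/\omega),\qquad
x:=(\xi,\ Y_J-\tilde\beta_{S\setminus Q}/\omega).
$$
On $\mathcal T$, any $t$ of the numbers $Y_j^2$ with $j\in S$ sum to at most $tu^{-1/2}+k\psi\le2t\psi/u$. Hence, for large $p$,
$$
\|x\|^2\le(\sqrt n+1)^2+\frac{8t\psi}{u}\le\frac{\alpha^2t}{(1+10\eta)^2}.
$$
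It follows that $x'=\sqrt{1+\eta}\;x/\alpha$ has norm at most $(1-6\eta)\sqrt{t'}$.

By Lemma D.1, $d_S=K_1E^\top(Ed_S)+K_2\Lambda d_S$. Let $A$ consist of the rows indexed by $J$ of $(1+\eta)^{-1/2}\operatorname{diag}(v)^{-1}K_1E^\top$. Then $AA^\top\preceq C_{JJ}$, and
$$
\Big(\frac{d_j}{\alpha v_j}\Big)_{j\in J}=Ax'+\ell,\qquad\ell\in\mathcal L(F,Q).
$$
For each fixed pair $(F,Q)$, the affine subspace $\mathcal L(F,Q)$ does not depend on the signs on $J$. Its dimension is at most $2\gamma k/\eta+|F|+|Q|$, which is less than $m=\lceil5\gamma p/\eta\rceil$.

In view of (D.3) and $|Q|\le\eta t'$, Lemma D.3 applies with $\Gamma=1/\gamma$. There are at most $(e/\gamma)^{2\gamma p}$ pairs $(F,Q)$, and $t'\ge\epsilon up/2$. The probability of (D.2) is therefore at most
$$
\exp\Big(C_1\frac\gamma\eta\log\frac1\gamma\cdot p-\frac{\eta^2\epsilon u}{4}\,p\Big)
$$
for an absolute constant $C_1$. Since $(\gamma/\eta)\log(1/\gamma)\le6\eta^4\epsilon u$, this is at most $e^{-\eta^2\epsilon up/8}$ when $\eta_0$ is small enough. ∎

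## Appendix E. Attaining the Boundary

Fix a small $\eta>0$. For parts (b) and (c) of Theorem 2.1, respectively, set
$$
\begin{aligned}
&\text{(b)}\quad u_1=(1+\eta)u,&&u_2=0;\\
&\text{(c)}\quad u_1=\min\{u,(1-3\eta)u_0\},&&u_2=(u-u_1+\eta)/(1-2\eta).
\end{aligned}
$$
We may assume $u_1+u_2<1$. Let $\Phi$ be the standard normal distribution function, and put
$$
P=\lceil\eta/\epsilon\rceil,\qquad a^2=\frac8{\eta u_1},\qquad\theta_0^2=\frac{(1-2\eta)\delta}{\epsilon u_1},
$$
$$
q_0=3u_1\Phi(-\theta_0)+\frac{3u_2}{P}e^{-\theta_0^2/(8a^2)} .
$$

We specify $\Sigma$ as a Gram matrix. The law of the reference Lasso depends on $H$ only through $\Sigma$, so we may enlarge the ambient dimension. Let $f_1,\dots,f_p$ be orthonormal, and let $\iota=p^{-C_0}$ for a large constant $C_0$.

- Group I has $\lfloor u_1p\rfloor$ variables, with $h_j=f_j$.
- Group II has $\lfloor u_2p/P\rfloor$ blocks of $P$ variables. Each block has its own plane, orthogonal to the other planes and to all $f_j$. Within a block, $h_j=aw_j+\iota f_j$, where the $w_j$ are unit vectors in the plane at angles $\pi/P,2\pi/P,\dots,\pi$.
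- Group III has the remaining variables, with $h_j=\iota f_j$.

Take $\sigma=0$ and $\omega_j=p^{22}$. This is an instance with $\kappa$ polynomial in $p$.

**Lemma E.1.** *Suppose $u$ is small enough in case (b), or $\epsilon$ is small enough in case (c). Then, with probability tending to one, $T(1)\ge uk$ and $V(1)\le(q_0+\epsilon u_2+o(1))p$.*

*Proof.* With probability tending to one, $\beta$ has the following properties, and we condition on such a $\beta$.

- All signals obey $p^{20}\le|\beta_j|\le p^{23}$.
- Groups I and II contain $(\epsilon u_1+o(1))p$ and $(\epsilon u_2+o(1))p$ signals.
- At most $(2\eta\epsilon u_2+o(1))p$ signals share a block with another signal.

The last property uses $\epsilon P\le2\eta$. Call a block *occupied* if it contains a signal.

**Step 1: the reference Lasso.** Call a selected set *regular* if it contains no variable of Group III, at most two variables of each block, and at most $q_0p$ null variables outside the occupied blocks. We claim that, uniformly for $\tau,\theta\in[p^{-30},p^{30}]$,
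$$
\mathbb P\big(\operatorname{supp}\tilde\beta\text{ is not regular},\ \|\tilde\beta\|_0\le n,\ \|\xi(\tilde\beta)\|/\tau\ge\sqrt n-1\big)\le e^{-cp}. \tag{E.1}
$$
Let $\rho=g+\xi(\tilde\beta)/\tau$. We may assume $\|g\|\le p$. Comparing the objective with its value at zero bounds $\|\tilde\beta\|_1$ and $\|\rho\|$ by a power of $p$ that does not depend on $C_0$. For large $C_0$, all terms containing $\iota$ below are thus $O(p^{-100})$, and we call them negligible.

The problem separates over blocks and single variables. No variable of Group III is selected. Group I is soft-thresholded, with noise coordinates $g_j=\langle f_j,g\rangle$.

In a block, write $\rho_*$ and $g_*$ for the components in its plane. Up to negligible terms, $a|\langle w_j,\rho_*\rangle|\le\theta$, with equality for selected variables. Three distinct tangent lines of a circle have no common point, and $P$ is fixed as $p\to\infty$. So at most two variables of the block are selected.

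Also $\|\rho_*\|\le2\theta/a$. The block therefore contributes at most $8\theta^2/a^2+2\|g_*\|^2$ to $\|\xi\|^2/\tau^2$, up to a negligible term. In an unoccupied block, the KKT conditions give $\langle\rho,\xi\rangle\le0$ on that block, which improves this bound to $\|g_*\|^2$. An unoccupied block selects nothing if $\|g_*\|\le\theta/(2a)$.

We now distinguish three ranges of $\theta$.

*First, let $\theta\ge\theta_0$.* The number of selected nulls outside the occupied blocks is at most
$$
\#\{j\in\text{Group I}:|g_j|>\theta_0\}+2\,\#\{\text{blocks}:\|g_*\|>\theta_0/(2a)\}.
$$
This has mean at most $2q_0p/3$, and Hoeffding's inequality gives (E.1).

*Second, let $u_1(1-\epsilon)\Phi(-\theta)\ge\delta$.* The number of selected nulls in Group I is binomial with mean at least $(2\delta-o(1))p$. So $\|\tilde\beta\|_0\le n$ is exponentially unlikely.

*Third, let $\theta<\theta_0$ and $u_1(1-\epsilon)\Phi(-\theta)<\delta$.* In Group I, a signal contributes at most $(\theta_0+|g_j|)^2$ to $\|\xi\|^2/\tau^2$, and a null contributes $(|g_j|-\theta)_+^2$. Altogether $\|\xi\|^2/\tau^2$ is bounded by a sum of independent, uniformly subexponential variables. Its mean, divided by $p$, is asymptotically at most
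$$
\epsilon u_1(\theta_0+1)^2+\frac{8\epsilon\theta_0^2}{a^2}+u_1(1-\epsilon)\,\mathbb E(|g_j|-\theta)_+^2+\frac{4u_2}{P}. \tag{E.2}
$$

In the limits defining (b) and (c) we have $\theta_0\to\infty$, so the first two terms sum to $((1-2\eta)(1+\eta)+o(1))\delta$. The last two terms are $o(\delta)$. In case (b) their sum is at most $u_1$. In case (c) it is at most $4\delta/\theta^2+4\epsilon/\eta$, because $\mathbb E(|g_j|-\theta)_+^2\le4\Phi(-\theta)/\theta^2$, and the constraint on $\theta$ forces $\theta\to\infty$.

So (E.2) is at most $(1-\eta/2)\delta$ once $u$ or $\epsilon$ is small enough. Bernstein's inequality completes the proof of (E.1).

**Step 2: transfer to the random design.** Let $\hat\beta=\hat\beta(1)$. Comparing the objective with its value at $\beta$ gives
$$
\|X(\beta-\hat\beta)\|^2\le2p^{24},\qquad\|\hat\beta\|_1\le\|\beta\|_1\le p^{24}. \tag{E.3}
$$
With probability tending to one, $\|Z\|$ and $\|X\|$ are $O(\sqrt p)$. If $\hat\beta\ne0$, the KKT conditions give $\|y-X\hat\beta\|\ge1/\|X\|$. Hence the two quantities in the last assertion of Theorem 3.1 lie in $[p^{-25},p^{25}]$. That theorem and (E.1) show that $\operatorname{supp}\hat\beta$ is regular with probability tending to one.

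**Step 3: the signals are selected.** With probability tending to one,
$$
\|Xb\|\ge p^{-1/2}\|Hb\|\quad\text{whenever }\|b\|_0\le n/2. \tag{E.4}
$$
Indeed, on the span of $j\le n/2$ of the vectors $h_l$, the matrix $Z$ acts as an $n\times j$ standard Gaussian matrix. Its smallest singular value is at least $j^{-1/2}$ times the smallest distance from a column to the span of the others. Each squared distance is $\chi_d^2$ with $d\ge n/2\ge j$, and $\mathbb P(\chi_d^2\le d/p)\le(e/p)^{d/2}$. A union bound over at most $p2^p$ events gives (E.4).

Outside Group III, whose contribution is negligible, regularity leaves $\beta-\hat\beta$ with at most $(\epsilon u_1+3\epsilon u_2+q_0+o(1))p$ nonzero entries. In case (b), $q_0\le3u_1$. In case (c), $q_0=o(\epsilon)$, since
$$
\frac{\theta_0^2}{2}\ge\Big(\frac{1-2\eta}{1-3\eta}+o(1)\Big)\log\frac1\epsilon,\qquad\frac1P\le\frac\epsilon\eta .
$$
In both cases the number of entries is at most $n/2$. So (E.3) and (E.4) give $\|H(\beta-\hat\beta)\|\le p^{13}$. Every signal of Group I is therefore selected.

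Next let $j$ be the only signal of its block. Summing over the block,
$$
\sum_l\hat\beta_lw_l=\beta_jw_j+O(p^{13}).
$$
If $\hat\beta_j=0$, taking the inner product with $w_j$ gives
$$
\sum_l|\hat\beta_l|\ge\frac{|\beta_j|-O(p^{13})}{\cos(\pi/P)} .
$$
The same planar vector has a representation of $\ell_1$ norm $|\beta_j|+O(p^{13})$. Substituting it changes the loss negligibly and lowers the penalty by at least a constant times $p^{20}$. This contradicts optimality, so $j$ is selected.

Thus $T(1)\ge(\epsilon u_1+(1-2\eta)\epsilon u_2-o(1))p\ge uk$. Each occupied block has at most two selected variables, and so has no more false discoveries than signals. Together with regularity, this gives the bound on $V(1)$. ∎

## Appendix F. Proofs of Theorems 2.1 and 2.2

*Proof of Theorem 2.2.* Given $S$, apply Theorem 3.1 to the sign vectors that violate the asserted inequality. The domain of integration does not depend on $S$, so we can average over $S$ inside the integral. Lemma A.1 with $D=\sqrt n+1\le\sqrt n+\sqrt k$ bounds the integrand by $2(k+1)^3e^{-k}$. ∎

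*Proof of Theorem 2.1.* With probability tending to one, $\max_j|Y_j|\le p$, and hence $\|\mu\|_\infty\le\kappa^2$. Below we apply Theorems 2.2 and 3.1 with $\kappa^2$ in place of $\kappa$.

(a) On $\mathcal T$, apply Theorem 3.1 conditionally on $\beta$ to the sign vectors with $T\ge uk$ and $V\le qp$, and then average. By Lemma A.2, the path visits such a sign vector with probability at most $o(1)+\kappa^{O(1)}e^{-cp}$, which tends to zero. Since $\mathrm{FDP}\ge V/p$, we get $q^\circ(u)\ge q>0$.

(b) As $u\to0$, we have $\psi\to0$ and $\log(1/\gamma)=O(\log(1/u))$. Thus (A.2) gives
$$
\limsup_{u\to0}\ \frac{2\epsilon u}{\delta}\log\frac1{q^\circ(u)}\le\frac{(1+3\eta)^2(1+10\eta)^2}{1-2\eta}.
$$
Conversely, Lemma E.1 gives $q^\circ(u)\le4\Phi(-\theta_0)/\epsilon$ for small $u$. So the corresponding lower limit is at least $(1-2\eta)/(1+\eta)$. Let $\eta\to0$.

(c) Put $x=(\sqrt{\delta/\epsilon}+7)^2/(2\log(1/\epsilon))$, so that $x\to u_0$. By Theorem 2.2, with probability tending to one, $V\ge T-(x+o(1))k$ along the whole path. The right side of (2.1) is nondecreasing in $u$, so
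$$
q^\circ(u)\ge\frac{(u-x)_+}{u+(u-x)_+}.
$$
Conversely, Lemma E.1 and $q_0=o(\epsilon)$ give $\limsup q^\circ(u)\le u_2/(u+u_2)$. As $\eta\to0$, we have $u_2\to(u-u_0)_+$, which proves (2.1). ∎
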